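\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\J}{\mathcal J}
\newcommand{\LS}{\Lambda_{\mathrm{LS}}}

\begin{document}
\title{Sharp Thresholds for Certifying the Convergence of DAgger\\ from a Measured Stability Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DAgger converges when a stability constant $\lambda$ is below one, but $\lambda$ depends on unknown dynamics. The Adaptive On-Policy Regularization algorithm of Lee et al.\ replaces it with a measurable ratio: the distance moved by the optimal parameter divided by the distance moved by the policy. We ask how small this ratio must be for convergence to follow. For losses with condition number $\kappa$, we prove that $1/\kappa$ is a valid threshold, with no continuity assumption on the dynamics, and that dynamic regret is bounded below $1/(2\kappa)$. The dimension-free threshold $1/\kappa$ is asymptotically optimal, including its constant. For least squares with $d$ parameters we also find the exact asymptotic threshold. It is $2/\sqrt{\kappa d}$ when $d\le\kappa$ and $1/\kappa+1/d$ when $d\ge\kappa$. Above these values DAgger can cycle forever with linear dynamic regret. By comparison, one gradient step per rollout tolerates every ratio below $\sqrt{2/(\kappa+1)}$. The results yield a version of adaptive regularization that provably converges.
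\end{abstract}

\section{Introduction}

A robot trained only on a supervisor's demonstrations may reach states that the demonstrations never covered. On-policy imitation learning addresses this by collecting labels along the robot's own trajectories. At iteration $n$ the policy $\theta_n$ is rolled out and produces a supervised loss $f_n$ with minimizer $\theta_n^*$. DAgger \citep{ross} then fits the next policy to all data collected so far. Since the data depend on the policy, the process need not settle.

\citet{cb} proved that it does settle if $\lambda=\beta/\alpha<1$, where $\alpha$ is the strong convexity of the loss and $\beta$ is the sensitivity of its gradient to the policy being rolled out. \citet{lee} expressed this result through the dynamic regret
\[
R_D=\sum_{n=1}^N\big(f_n(\theta_n)-f_n(\theta_n^*)\big)
\]
and extended it to gradient methods. Because $\beta$ is unknown, their algorithm, Adaptive On-Policy Regularization (\textsc{Aor}), monitors
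\begin{equation}\label{eq:ratio}
\hat\lambda_n=\frac{\|\theta^*_{n+1}-\theta^*_n\|}{\|\theta_{n+1}-\theta_n\|}
\end{equation}
and adds regularization when the average of these ratios exceeds one. They describe the situation as a pursuit: if the optimum moves more slowly than the policy, the policy can hope to catch it.

As they point out, $\hat\lambda_n$ is only a lower bound on $\lambda$, so the known theorems do not say what a small measurement implies. In this article we ask: \emph{how small must the measured ratios be to guarantee that DAgger converges?} The difficulty is that a policy can move a long way in weakly curved directions without approaching the optimum, which inflates the denominator of \eqref{eq:ratio}. We determine how large this effect can be.

The contributions are as follows.
\begin{enumerate}
\item Convergence and dynamic regret guarantees for DAgger that involve only the measured ratios, the condition number $\kappa$ and the dimension $d$. They allow $\beta=\infty$.
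\item Matching counterexamples. They give the exact asymptotic threshold in the dimension-free setting and for least squares, where the formula changes at $d=\kappa$.
\item Two comparisons. A threshold of order $\kappa^{-1/2}$ applies to DAgger if the ratio is bounded for all pairs of policies, and to gradient methods if it is bounded along the run.
\item A tuning rule for \textsc{Aor} with a convergence proof.
\end{enumerate}

\section{Related Work}

The closest results are those of \citet{cb} and \citet{lee}, together with the continuous online learning framework of \citet{col}. The condition $\lambda<1$ reappears in performative prediction \citep{perdomo}. There, \citet{khorsandi} analyze retraining on mixtures of past datasets under bounds on the sensitivity of the distribution, and \citet{anag} show that finding a stationary point becomes PPAD-hard beyond $\lambda=1$. \citet{fp} remove the sensitivity assumption, but their guarantee concerns the uniform mixture of the iterates. Ours concerns the iterates themselves and has a hypothesis that is observed during training.

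In online optimization, gradient methods track moving minimizers because each step contracts toward the current one \citep{mokhtari,zhang}. Our result on gradient methods refines that argument. \citet{yuan} obtain such a contraction for discounted least squares when the discount factor is below $1/(\kappa^{3/2}-\kappa+1)$. DAgger has discount factor one and needs a different analysis. \citet{hr} showed that the minimizer of a sum can lie a factor of order $\sqrt\kappa$ outside a ball containing the individual minimizers, and \citet{zamani} characterized its possible locations. Inequality \eqref{eq:hull} below is a mean-square version of the bound of \citet{hr}.

Viewing least-squares learning as a flow in logarithmic time goes back to \citet{ljung} and \citet{ms}, and \citet{bullard} found cycles of least-squares learning in an economic model. Our constructions use the same time scale. To our knowledge, thresholds for the ratio \eqref{eq:ratio} under data aggregation have not been studied.

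\section{Preliminaries}

\subsection{Imitation Learning}

Let $\Theta\subset\R^d$ be compact and convex. Rolling out $\theta'\in\Theta$ produces a loss $f_{\theta'}(\theta)$, the expected imitation loss of $\theta$ on the trajectories of $\theta'$. As in \citet{lee}, this loss is observed exactly. We write $F(\theta')$ for its minimizer, $f_n=f_{\theta_n}$ and $\theta_n^*=F(\theta_n)$. A \emph{stationary point} is a fixed point of $F$.

DAgger sets $\theta_{n+1}=\argmin_{\theta\in\Theta}\sum_{j\le n}f_j(\theta)$. We call a run of DAgger a \emph{least-squares run} if every $f_n$ is quadratic and every update is also the unconstrained minimizer, as in ordinary ridge regression. Multiple Imitation Gradient obtains $\theta_{n+1}$ from $\theta_n$ by $K$ projected gradient steps on $f_n$. Imitation Gradient is the case $K=1$.

\begin{definition}
The \emph{measured ratio} $\hat\lambda$ of a run is the least $L\in[0,\infty]$ such that $\|\theta^*_{n+1}-\theta^*_n\|\le L\|\theta_{n+1}-\theta_n\|$ for all $n\ge1$.
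\end{definition}

\subsection{Assumptions}

The first assumption is in force throughout.

\begin{assumption}[Curvature and Stationary Optimum]\label{a:curv}
Every $f_{\theta'}$ is $\alpha$-strongly convex and $\gamma$-smooth on $\R^d$, and its global minimizer lies in $\Theta$. We put $\kappa=\gamma/\alpha$.
\end{assumption}

\begin{assumption}[Distribution Continuity]\label{a:cont}
There is $\beta<\infty$ such that $\|\nabla f_{\theta'}(\theta)-\nabla f_{\theta''}(\theta)\|\le\beta\|\theta'-\theta''\|$ for all $\theta,\theta',\theta''\in\Theta$.
\end{assumption}

Under Assumption~\ref{a:cont}, $\hat\lambda\le\Lip(F)\le\beta/\alpha$ \citep[Proposition 1]{lee}. The guarantees of Section~\ref{sec:main} do not use this assumption. All our counterexamples satisfy it and have their minimizers in the interior of $\Theta$, so they meet all four assumptions of \citet{lee}.

We use one standard inequality \citep[Theorem 2.1.12]{nesterov}. With $u=\theta-\theta_n^*$, $g=\nabla f_n(\theta)$ and $c_\kappa=(\kappa-1)/(\kappa+1)$,
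\begin{equation}\label{eq:coco}
\langle g,u\rangle\ge\frac{\alpha\gamma\|u\|^2+\|g\|^2}{\alpha+\gamma},
\qquad\text{equivalently}\qquad
\Big\|\frac{2g}{\alpha+\gamma}-u\Big\|\le c_\kappa\|u\|.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{DAgger}

Constants in regret bounds may depend on everything except $N$.

\begin{theorem}\label{thm:cert}
Consider a run of DAgger with measured ratio $\hat\lambda$.
\begin{enumerate}
\item[(a)] If $\rho=\kappa\hat\lambda<1$, then $R_D$ is $O(1)$ for $\rho<\frac12$, $O(\log N)$ for $\rho=\frac12$, and $O(N^{2\rho-1})$ for $\rho>\frac12$.
\item[(b)] Let $m=\min(\kappa,d)$ and $r=1+m/(1+m/d)^2$. If the run is a least-squares run and $p=\kappa r\hat\lambda^2<1$, then $R_D=O(N^p)$.
\end{enumerate}
In both cases $\theta_n$ and $\theta_n^*$ converge to a common limit, which is a stationary point if $F$ is continuous there.
\end{theorem}

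\citet[Theorem 2]{cb} bound the regret of iteration $n$ by $O(n^{2\lambda-2})$. Part (a) matches the sum of those bounds, with the unknown $\lambda$ replaced by the observable $\kappa\hat\lambda$. The next theorem shows that the factor $\kappa$ is needed.

\begin{definition}
$\Lambda(\kappa,d)$ is the infimum of $\hat\lambda$ over all non-convergent runs of DAgger on problems with $d$ parameters and condition number at most $\kappa$. $\LS(\kappa,d)$ is the same infimum over least-squares runs.
\end{definition}

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] As $\min(\kappa,d)\to\infty$,
\[
\LS(\kappa,d)=(1+o(1))\cdot
\begin{cases}
2/\sqrt{\kappa d},& d\le\kappa,\\[2pt]
1/\kappa+1/d,& d\ge\kappa.
\end{cases}
\]
\item[(b)] As $\kappa\to\infty$, $\inf_d\Lambda(\kappa,d)=(1+o(1))/\kappa$.
\item[(c)] For all $d\ge5$ and $\kappa\ge3$, $\;1/\kappa\le\Lambda(\kappa,d)\le18/\kappa$.
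\end{enumerate}
The upper bounds come from runs that satisfy Assumption~\ref{a:cont} and have $R_D=\Omega(N)$.
\end{theorem}

For ridge regression, then, a given measurement becomes weaker evidence as features are added, and the effect saturates once $d$ is much larger than $\kappa$. For a Huber-type loss, which is what we use in (c), five parameters already give the worst order.

\subsection{DAgger with Ratios Measured on All Pairs}

One could strengthen the measurement by comparing all pairs of policies. At best this reveals $\Lip(F)$. The threshold then improves to order $\kappa^{-1/2}$, and we locate it asymptotically within a factor of two.

\begin{theorem}\label{thm:lip}
Let $L=\Lip(F)$ and $\chi=(\kappa+1)/(2\sqrt\kappa)$.
\begin{enumerate}
\item[(a)] If $\chi L<1$, then DAgger converges to the unique stationary point and $R_D=O(N^{\chi^2L^2})$.
\item[(b)] For every $\kappa>1$ there is a non-convergent least-squares run with $d=5$, $L<1$ and $R_D=\Omega(N)$. As $\kappa\to\infty$ one can take $L\le(4+o(1))/\sqrt\kappa$.
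\end{enumerate}
\end{theorem}

\subsection{Imitation Gradient and Multiple Imitation Gradient}

\begin{proposition}\label{prop:grad}
Run Multiple Imitation Gradient with stepsize $1/\gamma$ and put $q=(1-1/\kappa)^K$. If
\[
\hat\lambda<L_K:=\max\Big\{\sqrt{\tfrac{2}{\kappa+1}},\ \tfrac{1-q}{1+q}\Big\},
\]
then the policies converge and $R_D=O(1)$.
\end{proposition}

\begin{proof}
Consider one step from $\theta$ to $\theta^+$. Take $u,g$ as in \eqref{eq:coco} and let $s=\|g\|/\gamma$. Projection is nonexpansive, so $\|\theta^+-\theta\|\le s$, and \eqref{eq:coco} gives
\[
\|\theta^+-\theta_n^*\|^2\le\|u-g/\gamma\|^2\le c_\kappa(\|u\|^2-s^2).
\]
Since $c_\kappa+2/(\kappa+1)=1$, Cauchy--Schwarz yields $\|\theta^+-\theta_n^*\|+\sqrt{2/(\kappa+1)}\,s\le\|u\|$. Since $s\ge\|u\|/\kappa$, we also have $\|\theta^+-\theta_n^*\|\le(1-1/\kappa)\|u\|$.

Let $a_n=\|\theta_n-\theta_n^*\|$, $a_n'=\|\theta_{n+1}-\theta_n^*\|$ and $s_n=\|\theta_{n+1}-\theta_n\|\le a_n+a_n'$. Over $K$ steps, the two bounds give $a_n-a_n'\ge\sqrt{2/(\kappa+1)}\,s_n$ and $a_n'\le qa_n$. Hence $a_n-a_n'\ge L_Ks_n$, and $a_{n+1}\le a_n-(L_K-\hat\lambda)s_n$. So $\sum s_n<\infty$. Finally $(1-q)a_n\le s_n$, which gives $R_D\le\frac\gamma2\sum a_n^2<\infty$.
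\end{proof}

Thus Imitation Gradient tolerates a measured ratio that is larger than DAgger's by a factor of order $\sqrt\kappa$. For $K\gg\kappa$ the threshold approaches the value one used by \textsc{Aor}.

\section{Complete Proofs of the DAgger Guarantees}\label{sec:proofs}

Scaling all losses and adding constants does not change DAgger. We therefore take $\alpha=1$, $\gamma=\kappa$ and $f_n(\theta_n^*)=0$, so that $\|\nabla f_n\|^2\le2\kappa f_n$. Let $\bar\theta_n^*$ be the mean of $\theta_1^*,\dots,\theta_n^*$, and define
\[
s_n=\|\theta_{n+1}-\theta_n\|,\quad
S_n=\sum_{j\le n}js_j,\quad
W_n=\sum_{j\le n}\|\theta_j^*-\bar\theta_n^*\|^2,\quad
M_n=\sum_{j\le n}f_j(\theta_{n+1}).
\]
Note that $\theta_2=\theta_1^*$ and $M_1=W_1=0$. The argument closes a loop. Policy movement forces the training error $M_n$ to grow, the training error is bounded by the scatter $W_n$ of the optima, and the measured ratio bounds this scatter by the policy movement.

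\begin{lemma}\label{lem:basic}
Every run with $\hat\lambda<\infty$ satisfies
\begin{gather}
M_n\le\frac\kappa2W_n,\qquad W_{n+1}-W_n\le\frac{\hat\lambda^2S_n^2}{n(n+1)},\label{eq:scatter}\\
M_n-M_{n-1}\ge f_n(\theta_{n+1})+\frac{n-1}2s_n^2\ge\frac{n(n-1)}{2\kappa}s_n^2\qquad(n\ge2),\label{eq:move}\\
R_D\le\kappa(s_1^2+\kappa W_N).\label{eq:regret}
\end{gather}
\end{lemma}

\begin{proof}
Comparing $\theta_{n+1}$ with $\bar\theta_n^*\in\Theta$ gives the bound on $M_n$. The rest of \eqref{eq:scatter} follows from the identities
\[
W_{n+1}-W_n=\frac n{n+1}\|\theta^*_{n+1}-\bar\theta^*_n\|^2,\qquad
\theta^*_{n+1}-\bar\theta^*_n=\frac1n\sum_{j\le n}j(\theta^*_{j+1}-\theta^*_j).
\]

The function $\Phi=\sum_{j<n}f_j$ is $(n-1)$-strongly convex and is minimized over $\Theta$ at $\theta_n$. This gives the first inequality in \eqref{eq:move}. The optimality conditions at $\theta_n$ and $\theta_{n+1}$ give
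\[
(n-1)s_n^2\le\langle\nabla\Phi(\theta_{n+1})-\nabla\Phi(\theta_n),\theta_{n+1}-\theta_n\rangle\le\|\nabla f_n(\theta_{n+1})\|\,s_n.
\]
Hence $f_n(\theta_{n+1})\ge(n-1)^2s_n^2/(2\kappa)$, and the second inequality follows because $\kappa\ge1$.

For $n\ge2$, smoothness, Cauchy--Schwarz and \eqref{eq:move} give
\[
f_n(\theta_n)\le\Big(\sqrt{f_n(\theta_{n+1})}+\sqrt{\kappa/2}\,s_n\Big)^2\le(1+\kappa)(M_n-M_{n-1}).
\]
Summing, and using $f_1(\theta_1)\le\kappa s_1^2/2$, proves \eqref{eq:regret}.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $\tau_1=1$, and suppose positive numbers $\tau_n$ satisfy
\[
s_n^2\le2\tau_n(M_n-M_{n-1})\quad(n\ge2),\qquad \sum_{j\le n}j\tau_j\le r\log n+O(1).
\]
Put $p=\kappa r\hat\lambda^2$. Then $W_n=O(n^p)$ and $R_D=O(N^p)$. If $p<1$, then $\theta_n$ and $\theta_n^*$ converge to a common limit.
\end{lemma}

\begin{proof}
Let $Y_n=s_1^2+\kappa W_n$. Then $\sum_{j\le n}s_j^2/\tau_j\le s_1^2+2M_n\le Y_n$, so $S_n^2\le Y_n\sum_{j\le n}j^2\tau_j$ by Cauchy--Schwarz. By \eqref{eq:scatter},
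\[
Y_{n+1}\le Y_n\Big(1+\frac{\kappa\hat\lambda^2}{n(n+1)}\sum_{j\le n}j^2\tau_j\Big).
\]
Since $\sum_{n\ge j}\frac1{n(n+1)}=\frac1j$, we obtain $Y_n\le s_1^2\exp\big(\kappa\hat\lambda^2\sum_{j<n}j\tau_j\big)=O(n^p)$. The regret bound is \eqref{eq:regret}. Next,
\[
\sum_{n<j\le2n}s_j\le S_{2n}/n=O\big(n^{(p-1)/2}\sqrt{\log 2n}\big).
\]
For $p<1$ this is summable over $n=1,2,4,\dots$. So $(\theta_n)$ has finite length, and hence so does $(\theta_n^*)$. Their limits agree because the regret is sublinear.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}(a)}

By \eqref{eq:move}, Lemma~\ref{lem:loop} applies with $\tau_n=\kappa/(n(n-1))$ and $r=\kappa$. This gives convergence and $W_n=O(n^{\rho^2})$. We improve the exponent by a telescoping argument of the kind used for Hardy's inequality.

Let $Q_n=\sum_{j=2}^nS_{j-1}^2/(j(j-1))$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:hardy}
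\sum_{j=2}^nj(j-1)s_j^2\le\kappa^2W_n\le\rho^2Q_n.
\end{equation}
The left side is $O(n^{\rho^2})$, so summing over dyadic blocks shows that $C=\sum_{j\ge1}js_j^2$ is finite. We have the identity
\[
\frac{S_j^2}{j}-\frac{S_{j-1}^2}{j-1}=js_j^2+2s_jS_{j-1}-\frac{S_{j-1}^2}{j(j-1)}.
\]
By Cauchy--Schwarz and \eqref{eq:hardy}, $\sum_{j=2}^ns_jS_{j-1}\le\rho Q_n$. Summing the identity therefore gives
\[
0\le(n+1)(Q_{n+1}-Q_n)=S_n^2/n\le C+(2\rho-1)Q_n.
\]
If $\rho<\frac12$, then $Q_n\le C/(1-2\rho)$. If $\rho=\frac12$, then $Q_n=O(\log n)$. If $\rho>\frac12$, the right side grows by a factor of at most $1+(2\rho-1)/(n+1)$ at step $n$, so $Q_n=O(n^{2\rho-1})$. Now apply \eqref{eq:regret} and \eqref{eq:hardy}.\qed

\subsection{Proof of Theorem~\ref{thm:cert}(b)}

A quadratic loss that pushes the policy hard in some direction also adds curvature in that direction for all later iterations. We account for this with a matrix potential, in the spirit of the log-determinant argument of \citet{hak}.

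Let $H_n$ be the Hessian of $f_n$ and $G_n=\frac1n\sum_{j\le n}H_j$. Both have spectrum in $[1,\kappa]$. The normal equations give
\[
(n-1)G_{n-1}(\theta_{n+1}-\theta_n)=-H_n(\theta_{n+1}-\theta_n^*).
\]
Thus $s_n^2\le2\tau_nf_n(\theta_{n+1})\le2\tau_n(M_n-M_{n-1})$ with
\[
\tau_n=\|G_{n-1}^{-1}H_nG_{n-1}^{-1}\|/(n-1)^2.
\]
By Lemma~\ref{lem:loop}, it remains to show that $\sum_{j\le n}j\tau_j\le r\log n+O(1)$.

Put $t_0=1+m/d\in(1,2]$, $b=(2-t_0)/t_0^3$ and $\varphi(t)=\max(t^{-2}-b,0)$ for $t\ge1$. Either $m=\kappa$ or $b=0$, so $b\kappa=bm$. The function $(t-1)/t^2$ is concave on $[1,2]$, decreases afterwards, and has slope $b\ge0$ at $t_0$. On $[1,\infty)$ it therefore lies below its tangent at $t_0$, which means
\[
(t-1)(t^{-2}-b)\le(t_0-1)(t_0^{-2}-b).
\]
Taking $t=1$ shows that the right side is nonnegative. Hence
\begin{equation}\label{eq:tangent}
(t-1)\varphi(t)\le\frac md\,(t_0^{-2}-b)\qquad(t\ge1).
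\end{equation}

Write $G=G_{n-1}$ and $P=H_n-I$, so that $0\preceq P\preceq\kappa I$ and $G^{-2}\preceq bI+\varphi(G)$. Then
\begin{align*}
\|G^{-1}H_nG^{-1}\|&\le1+\|P^{1/2}G^{-2}P^{1/2}\|\le1+b\kappa+\tr\big(P\varphi(G)\big)\\
&=1+bm+\tr\big((G-I)\varphi(G)\big)+\tr\big((H_n-G)\varphi(G)\big)\\
&\le r+\tr\big((H_n-G)\varphi(G)\big),
\end{align*}
where the last step applies \eqref{eq:tangent} to the $d$ eigenvalues of $G$.

Let $\Psi'=\varphi$. As $\varphi$ is Lipschitz, the function $G\mapsto\tr\Psi(G)$ has gradient $\varphi(G)$, which is Lipschitz in the Frobenius norm. Since $G_n-G_{n-1}=(H_n-G_{n-1})/n$, it follows that
\[
n\tau_n\le\frac rn+\tr\Psi(G_n)-\tr\Psi(G_{n-1})+O(n^{-2}).
\]
The potential $\tr\Psi(G_n)$ is bounded, so summation completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lip}(a)}

As $L<1$, the map $F$ has a unique fixed point $\theta^\star$. Let $u_j=\theta_{n+1}-\theta_j^*$ for $j\le n$. By \eqref{eq:coco}, $\nabla f_j(\theta_{n+1})=\frac{\alpha+\gamma}2(u_j+z_j)$ with $\|z_j\|\le c_\kappa\|u_j\|$. Write $\bar u,\bar z$ for the means over $j$. Optimality of $\theta_{n+1}$, tested against $\bar\theta_n^*$, gives $\langle\bar u+\bar z,\bar u\rangle\le0$. Hence
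\[
\|\bar u\|^2\le\|\bar z\|^2\le c_\kappa^2(\|\bar u\|^2+W_n/n).
\]
Since $\chi^2=1/(1-c_\kappa^2)$, this says $\|\bar u\|^2\le(\chi^2-1)W_n/n$. By the triangle inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:hull}
\|\theta_{n+1}-\theta^\star\|^2\le\chi^2\Big(\|\bar\theta^*_n-\theta^\star\|^2+\frac{W_n}n\Big)=\frac{\chi^2}n\sum_{j\le n}\|\theta_j^*-\theta^\star\|^2.
\end{equation}
With $T_n=\sum_{j\le n}\|\theta_j-\theta^\star\|^2$ we get $\|\theta_{n+1}-\theta^\star\|^2\le\chi^2L^2T_n/n$. So $T_n=O(n^{\chi^2L^2})$, $\theta_n\to\theta^\star$, and $R_D\le2\gamma T_N$.\qed

\section{Systems on Which DAgger Cycles}

We first reduce the construction of a cycling run to the choice of a single convex function. Identify $\CC^q$ with $\R^{2q}$, and let $e_1$ be the first basis vector.

\begin{definition}
A \emph{template} consists of a number $\omega>0$, integer frequencies $\nu_1=1,\nu_2,\dots,\nu_q$, and an $\alpha$-strongly convex, $\gamma$-smooth, $C^\infty$ function $g:\CC^q\to\R$ minimized at $e_1$. Put $U_\phi=\mathrm{diag}(e^{i\nu_j\phi})$ and $g_\phi=g\circ U_{-\phi}$. The template's averaged loss, \emph{leader} and \emph{speed} are
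\[
\bar g(w)=\int_0^\infty e^{-u}g(U_{\omega u}w)\,du,\qquad
\vartheta=\argmin\bar g,\qquad
v=\Big(\sum_j\nu_j^2|\vartheta_j|^2\Big)^{1/2}.
\]
\end{definition}

For every $t$, the function $\int_{-\infty}^te^sg_{\omega s}\,ds=e^t\,\bar g\circ U_{-\omega t}$ is minimized at $U_{\omega t}\vartheta$. Differentiating its optimality condition at $t=0$ gives
\begin{equation}\label{eq:velocity}
(i\omega\nu_j\vartheta_j)_{j\le q}=-\nabla^2\bar g(\vartheta)^{-1}\nabla g(\vartheta).
\end{equation}
In particular $\vartheta\ne e_1$, since otherwise only the right side would vanish.

\begin{lemma}\label{lem:real}
Fix a template, an index $j$ with $\nu_j=\pm1$ and $\vartheta_j\ne0$, and $\delta>0$. For every $d\ge2q+1$ there is a problem satisfying Assumptions~\ref{a:curv} and~\ref{a:cont}, with the same $\alpha$ and $\gamma$, and a non-convergent run of DAgger on it with
\[
R_D=\Omega(N),\qquad\hat\lambda\le1/v+\delta,\qquad\Lip(F)\le1/|\vartheta_j|+\delta.
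\]
If $g$ is quadratic, the run is a least-squares run.
\end{lemma}

\begin{proof}
It suffices to treat $d=2q+1$, since any further coordinate $x$ can be given the loss $\frac\alpha2x^2$.

\emph{The intended losses.} Let $\ell_n=\int_{n-1}^ng_{\omega\log s}\,ds$. Then $\ell_1+\dots+\ell_n$ is minimized at $U_{\omega\log n}\vartheta$. For $h\in[0,1]$ let $g^h=\int_0^1g_{\omega\log(1+hs)}\,ds$, with minimizer $\zeta(h)$. The curve $\zeta$ is smooth by the implicit function theorem, and $\zeta(0)=e_1$. For $n\ge2$ put $h_n=1/(n-1)$ and $\phi_n=\omega\log(n-1)$. Then $\ell_n=g^{h_n}\circ U_{-\phi_n}$, and its minimizer is
\[
e^{i\phi_n}e_1+\Delta(h_n),\qquad\text{where }\Delta(h)=U_{-\omega\log h}(\zeta(h)-e_1),\quad\Delta(0)=0.
\]
The map $\Delta$ is Lipschitz, because $\|\Delta'(h)\|=O(\|\zeta(h)-e_1\|/h+\|\zeta'(h)\|)=O(1)$.

\emph{The problem.} We must produce these losses from the current policy alone. Coordinate $j$ will reveal $\phi_n$, and one additional real coordinate will reveal $h_n$. Let $C$ and then $R$ be large, and let $[\cdot]$ denote clipping to $[0,1]$. For $\theta'=(w,c)\in\CC^q\times\R$, put $h=[c/C]$ and $t=[\|\theta'\|/R-1]$. Let $P$ be the projection of $w_j/\vartheta_j$ onto the unit disc, conjugated if $\nu_j=-1$, and put $\mu=(1-t)|P|$. Define
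\begin{align*}
F(\theta')&=(1-t)\big(Pe_1+\Delta(h),\,0\big)+t\,(\vartheta,C),\\
\sigma_{\theta'}(z,b)&=\mu\,g^h\big(\zeta(h)+U_{-\arg P}z\big)+(1-\mu)\,\ell_1(\vartheta+z)+\tfrac\alpha2b^2,\\
f_{\theta'}(\theta)&=\sigma_{\theta'}(\theta-F(\theta')).
\end{align*}
Take $R>\sup\|F\|$ and let $\Theta$ be the centered ball of radius $3R$.

Each $\sigma_{\theta'}$ is $\alpha$-strongly convex, $\gamma$-smooth and minimized at $0$, so Assumption~\ref{a:curv} holds with minimizer $F(\theta')$. If $k(\phi,h)$ is bounded, Lipschitz and $2\pi$-periodic in $\phi$, then $|P|\,k(\arg P,h)$ is Lipschitz in $(P,h)$. Hence $\nabla\sigma_{\theta'}$ is Lipschitz in $\theta'$, uniformly on bounded sets. Also
\[
\Lip(F)\le1/|\vartheta_j|+\Lip(\Delta)/C+O(C/R).
\]
This proves Assumption~\ref{a:cont} and the bound on $\Lip(F)$.

\emph{The run.} Start from any $\theta_1\in\Theta$ with $\|\theta_1\|\ge2R$. Then $f_1(w,c)=\ell_1(w)+\frac\alpha2(c-C)^2$, so $\theta_2=(\vartheta,C)$. We claim that for all $n\ge2$,
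\[
\theta_n=(U_{\phi_n}\vartheta,\,Ch_n),\qquad f_n(w,c)=\ell_n(w)+\tfrac\alpha2c^2.
\]
Indeed, the formula for $\theta_n$ gives $t=0$, $h=h_n$ and $P=e^{i\phi_n}$, and hence the formula for $f_n$. The global minimizer of $f_1+\dots+f_n$ is then $(U_{\omega\log n}\vartheta,C/n)$, which completes the induction.

Since $\phi_n\to\infty$ with increments $\delta_n=\phi_{n+1}-\phi_n\to0$, the run does not converge. Since $\|\theta_n-\theta_n^*\|\to\|\vartheta-e_1\|>0$, its regret is linear.

\emph{The measured ratio.} For $n\ge2$,
\[
\|\theta^*_{n+1}-\theta^*_n\|\le\delta_n+\Lip(\Delta)(h_n-h_{n+1}).
\]
The step $s_n$ is at least $C(h_n-h_{n+1})$, and also at least $\|(U_{\delta_n}-I)\vartheta\|=(v+o(1))\delta_n$. So there is $n_0$, independent of $C$, such that $\hat\lambda_n\le1/v+\delta/2+\Lip(\Delta)/C$ for $n\ge n_0$. For $2\le n<n_0$ we have $\hat\lambda_n=O(1/C)$, and $\hat\lambda_1=O(C/R)$. Choosing $C$ and then $R$ large gives $\hat\lambda\le1/v+\delta$.
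\end{proof}

\begin{remark}
These losses arise from imitation problems. Use a two-stage system, as \citet{cb} do, in which the policy's first control is $\theta'$, the next state is $s=\theta'$, and loss is charged only there. If $f_s$ is quadratic with Hessian $H(s)$, fix $\alpha_0\in(0,\alpha)$ and put $A(s)=(H(s)-\alpha_0I)^{1/2}$. Take the linear policy $\pi_\theta(s)=A(s)\theta$ and the supervisor $\pi^*(s)=A(s)^{-1}H(s)F(s)$. Up to a constant, $f_s(\theta)$ is the ridge loss $\frac12\|\pi_\theta(s)-\pi^*(s)\|^2+\frac{\alpha_0}2\|\theta\|^2$.
\end{remark}

\subsection{Huber Losses: Proof of Theorem~\ref{thm:sharp}(c)}

The lower bound is Theorem~\ref{thm:cert}(a). For the upper bound, choose a smooth even function $\psi$ with $0\le\psi''\le1$ and $\psi'=1/6$ on $[0.17,\infty)$. Take $\omega=1$, frequencies $(1,\nu)$, $\epsilon=3/\kappa$, and
\[
g(y,x)=\tfrac12|y-1|^2+\psi(1-\re y+\re x)+\tfrac\epsilon2|x|^2.
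\]
This function is $\epsilon$-strongly convex and $3$-smooth, with minimizer $e_1$. Consider the point
\[
y=\frac{7}{6(1+i)},\qquad x=-\frac1{6\epsilon(1+i\nu)}.
\]
As $|y|<0.825$, for large $\nu$ the argument of $\psi$ is at least $0.17$ on the whole orbit of this point under $U_\phi$. Hence
\[
\nabla\bar g(y,x)=\Big(y-\frac{7/6}{1+i},\ \epsilon x+\frac{1/6}{1+i\nu}\Big)=0,
\]
so $(y,x)$ is the leader. Its speed is at least $\nu|x|$, which tends to $\kappa/18$ as $\nu\to\infty$. Apply Lemma~\ref{lem:real} with $j=1$.\qed

\subsection{Least Squares: Proof of Theorem~\ref{thm:sharp}(a) and (b)}

In the previous example, $y$ lags behind a rotating target while $x$ oscillates quickly with tiny amplitude. To reach the optimal constant, almost the entire lag must drive the oscillation. We achieve this with auxiliary coordinates that move the current residual from one squared term of the loss into another. The next lemma, proved in the appendix, supplies them. Let $E_\mu(u)=e^{-i\mu u}$, viewed in $L^2([0,\infty),e^{-u}du)$.

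\begin{lemma}\label{lem:transfer}
For every $\eta\in(0,1)$ there are $\omega>0$ and a finite set $\J\subset\{2,3,\dots\}$ with the following property. The unique minimizer of
\begin{equation}\label{eq:transfer}
\|yE_0-E_\omega+Z\|^2+\|Z\|^2,\qquad y\in\CC,\quad Z\in\mathrm{span}\{E_{j\omega}:j\in\J\},
\end{equation}
satisfies $y\neq0$ and $\im Z(0)>(1-\eta)\omega$.
\end{lemma}

Fix $\eta$ and the corresponding $\omega,\J$. Let $m=\min(\kappa,d)$ be large, and set
\[
\epsilon=\frac{1+\eta}\kappa,\qquad a=\frac m\kappa\le1,\qquad k=\Big\lfloor\frac{d-3}2\Big\rfloor-|\J|.
\]
The template has a coordinate $y$ of frequency $1$, coordinates $x_j$ of frequency $1-j$ for $j\in\J$, and coordinates $\xi_l$ of frequency $l\nu$ for $1\le l\le k$. Here $\nu$ is a large integer. Note that $2q+1\le d$. With $w=(y,x,\xi)$, define
\begin{gather*}
X=\epsilon^{1/4}\sum_{j\in\J}x_j,\qquad\Xi=\sqrt{a/k}\,\sum_{l=1}^k\re\xi_l,\\
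g(w)=\tfrac12|y-1+X|^2+\tfrac12|X+i\Xi|^2+\tfrac\epsilon2\|w-e_1\|^2.
\end{gather*}

\emph{Condition number.} The function $g$ is $\epsilon$-strongly convex and minimized at $e_1$. The map $w\mapsto(y,i\Xi)$ has norm one, and $w\mapsto(X,X)$ has norm $\epsilon^{1/4}\sqrt{2|\J|}$. So $g$ is smooth with constant $(1+\epsilon^{1/4}\sqrt{2|\J|})^2+\epsilon$. For large $\kappa$ this is at most $1+\eta=\kappa\epsilon$.

\emph{The leader.} Averaging multiplies a monomial of total frequency $n$ by $1/(1-in\omega)$. As $\nu\to\infty$, every monomial that involves $\xi$ is therefore eliminated, except for the terms $|\xi_l|^2$. The coefficients of the quadratic $\bar g$ converge to those of
\[
\bar g_0(y,x)+\frac12\Big(\epsilon+\frac a{2k}\Big)\|\xi\|^2,
\]
where $\bar g_0$ is the restriction of $\bar g$ to $\xi=0$. Thus $\vartheta\to(y_\epsilon,x_\epsilon,0)$, where $(y_\epsilon,x_\epsilon)$ minimizes $\bar g_0$.

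To identify this point, put $c_j=\epsilon^{1/4}x_j$ and $Z=\sum_jc_jE_{j\omega}$, so that $X=Z(0)$. Multiplying each residual by $e^{-i\omega u}$ shows that
\[
2\bar g_0=\|yE_0-E_\omega+Z\|^2+\|Z\|^2+\epsilon\|yE_0-E_\omega\|^2+\sqrt\epsilon\sum_j|c_j|^2.
\]
This does not depend on $d$, and as $\epsilon\to0$ it converges to the strictly convex quadratic \eqref{eq:transfer}. For large $\kappa$, Lemma~\ref{lem:transfer} therefore gives $y_\epsilon\neq0$ and $\im X_\epsilon>(1-\eta)\omega$, where $X_\epsilon$ is the value of $X$ at $x_\epsilon$.

\emph{The speed.} At $(y_\epsilon,x_\epsilon,0)$, the $\xi$-part of $\nabla g$ is $\sqrt{a/k}\,\im X_\epsilon\,(1,\dots,1)$, which has norm $\sqrt a\,\im X_\epsilon$. The limiting Hessian of $\bar g$ is block diagonal. So the $\xi$-part of \eqref{eq:velocity} gives
\[
\liminf_{\nu\to\infty}v\ge\frac{\sqrt a\,\im X_\epsilon}{\omega\,(\epsilon+a/(2k))}\ge\frac{(1-\eta)\sqrt{\kappa m}}{1+\eta+m/(2k)}.
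\]

\emph{Conclusion.} By Theorem~\ref{thm:cert}(b), and by Lemma~\ref{lem:real} with $j=1$, for all large $m$,
\[
\frac1{\sqrt{\kappa\,(1+m/(1+m/d)^2)}}\le\LS(\kappa,d)\le\frac{1+\eta+m/(2k)}{(1-\eta)\sqrt{\kappa m}}.
\]
For fixed $\eta$ we have $2k=d-O(1)$. Letting $m\to\infty$ and then $\eta\to0$ gives $\LS=(1+o(1))(1+m/d)/\sqrt{\kappa m}$, which is (a). Part (b) follows from $1/\kappa\le\Lambda\le\LS$ by taking $d/\kappa\to\infty$.\qed

\subsection{Contractive Optima: Proof of Theorem~\ref{thm:lip}(b)}

Take $q=2$ and $g(w)=\frac12(w-e_1)^*H(w-e_1)$, with $H$ real and positive definite. The leader solves
\[
\sum_{l=1}^2\frac{H_{jl}\vartheta_l}{1+i\omega(\nu_j-\nu_l)}=\frac{H_{j1}}{1+i\omega\nu_j},\qquad j=1,2.
\]
First let $H_{11}=H_{22}=1$ and $H_{12}=c_\kappa$, which has condition number $\kappa$. Take $1/\omega$ to be an integer and $\nu_2=1+1/\omega$. Elimination gives
\[
\Big(1-\frac{c_\kappa^2}2\Big)\vartheta_1=\frac1{1+i\omega}-\frac{c_\kappa^2}{2+(1+i)\omega}.
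\]
The right side has real part $1-c_\kappa^2/2+c_\kappa^2\omega/4+O(\omega^2)$. So $|\vartheta_1|>1$ for small $\omega$, and Lemma~\ref{lem:real} with $j=1$ gives $L<1$.

Next take $\omega=1$, $\nu_2=-1$, $H_{11}=1$, $H_{12}=b$ and $H_{22}=b^2+\epsilon$, where $b^2=5\epsilon/4$. The determinant is $\epsilon$ and the trace is $1+9\epsilon/4$, so the condition number is $(1+o(1))/\epsilon$. Elimination gives $(\epsilon+\frac45b^2)\vartheta_2=b(1+2i)/5$, so $|\vartheta_2|=1/(4\sqrt\epsilon)$. Apply Lemma~\ref{lem:real} with $j=2$.\qed

\section{Consequences for Adaptive On-Policy Regularization}

For large $\kappa$, every estimate \eqref{eq:ratio} along the runs of Theorem~\ref{thm:sharp} is far below one. A tuner that leaves the regularization unchanged until an estimate exceeds one will therefore let DAgger cycle forever.

Theorem~\ref{thm:cert} supplies a valid test. Run DAgger on the losses $f_{\theta'}(\theta)+\frac\mu2\|\theta\|^2$, starting with $\mu=0$, and compute \eqref{eq:ratio} from these losses. Whenever
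\[
\hat\lambda_n>\frac{\alpha+\mu}{3(\gamma+\mu)},
\]
increase $\mu$ so that $\alpha+\mu$ doubles, and restart DAgger from the current policy with an empty dataset. The rule uses no knowledge of $\beta$.

\begin{corollary}
Suppose Assumption~\ref{a:cont} holds and the regularized minimizers lie in $\Theta$. Then the rule restarts finitely often and ends with $\alpha+\mu\le\max\{\alpha,\,6\beta+2\sqrt{3\beta\gamma}\}$. The policies converge to a stationary point of the final regularized problem, and the dynamic regret on the regularized losses is $O(1)$.
\end{corollary}

\begin{proof}
Let $a=\alpha+\mu$. Since $\hat\lambda_n\le\beta/a$, a restart requires $a^2<3\beta(\gamma+a)$, and hence $a<3\beta+\sqrt{3\beta\gamma}$. After the last restart, Theorem~\ref{thm:cert}(a) applies with $\rho\le1/3$.
\end{proof}

\section{Discussion and Future Work}

The ratio monitored by \textsc{Aor} can guarantee convergence even for discontinuous dynamics, a case that \citet{lee} left open. The value it must stay below depends on the learner. That value is close to one for many gradient steps per rollout, at least of order $\kappa^{-1/2}$ for a single step, and asymptotically $1/\kappa$ for DAgger when the dimension is unrestricted. These conditions complement $\lambda<1$: that condition may hold when ours fail, and ours may hold when $\lambda=\infty$.

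Two constants remain undetermined. One lies between $1$ and $18$, for general losses in a fixed dimension. The other lies between $2$ and $4$, for ratios measured on all pairs. Our counterexamples are worst-case constructions with exact losses, and we do not claim that their cycles survive sampling noise. We have also not analyzed the original tuning rule of \textsc{Aor} in closed loop, where small estimates lower the regularization. A finite-sample version of Theorem~\ref{thm:cert} would be a natural next step.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Distinct exponentials are linearly independent, so \eqref{eq:transfer} is strictly convex in $y$ and the coefficients of $Z$. Let $\Pi$ be the orthogonal projection onto the complement of $\mathrm{span}\{E_{j\omega}:j\in\J\}$, and define
\[
B(\mu)=\prod_{j\in\J}\frac{i(\mu-j\omega)}{1+i(\mu-j\omega)}.
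\]
For $\mu\in\{0,\omega\}$ and real $z$, we claim that
\begin{equation}\label{eq:blaschke}
\langle\Pi E_\mu,E_z\rangle=\frac{B(\mu)\overline{B(z)}}{1+i(\mu-z)},\qquad(\Pi E_\mu)(0)=B(\mu).
\end{equation}
This is a form of the classical Blaschke product formula for least-squares rational approximation \citep{walsh}. We include the short derivation.

Write $\Pi E_\mu=E_\mu+\sum_jb_jE_{j\omega}$. Then
\[
\langle\Pi E_\mu,E_z\rangle=\frac1{1+i(\mu-z)}+\sum_{j\in\J}\frac{b_j}{1+i(j\omega-z)}.
\]
This rational function of $z$ has a numerator of degree at most $|\J|$ and vanishes at every $z=j\omega$. For some constant $c$ it therefore equals
\[
\frac c{1+i(\mu-z)}\prod_{j\in\J}\frac{i(j\omega-z)}{1+i(j\omega-z)}.
\]
Comparing residues at $z=\mu-i$ gives $c=B(\mu)$. Comparing the two expressions as $z\to\infty$ gives $1+\sum_jb_j=c$. This proves \eqref{eq:blaschke}.

For fixed $y$, put $V=yE_0-E_\omega$. The best $Z$ in \eqref{eq:transfer} is $-\frac12(I-\Pi)V$, and the resulting value is $\frac12\|V\|^2+\frac12\|\Pi V\|^2$. Minimizing over $y$ and using \eqref{eq:blaschke} gives
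\[
y=\frac1{1+i\omega}\cdot\frac{1+B(\omega)\overline{B(0)}}{1+|B(0)|^2},\qquad
Z(0)=\frac{1-B(\omega)}2-y\,\frac{1-B(0)}2.
\]
Now let $\J=\{j:J<j\le e^{\pi\omega}J\}$ and send $J\to\infty$. For $\mu\in\{0,\omega\}$ we have $\sum_{j\in\J}(j\omega-\mu)^{-1}\to\pi$ and $\sum_{j\in\J}(j\omega-\mu)^{-2}\to0$. Hence
\[
B(\mu)=\prod_{j\in\J}\Big(1+\frac i{j\omega-\mu}\Big)^{-1}\longrightarrow e^{-i\pi}=-1.
\]
It follows that $y\to1/(1+i\omega)$ and $Z(0)\to i\omega/(1+i\omega)$, whose imaginary part is $\omega/(1+\omega^2)$. Choose $\omega$ with $1/(1+\omega^2)>1-\eta$, and then take $J$ large.\qed

\end{document}
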